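# A Direct Approach to the Convergence of Directional Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen (2021) state that the directional mean shift (DMS) algorithm with a convex kernel is a generalized EM algorithm for a certain mixture model, and that it reaches a local mode from almost every starting point. We show that both theorems are false as stated, and we give short proofs of corrected versions. Every DMS sequence is a generalized EM sequence once a constant is added to the kernel, a change that leaves the algorithm unaltered. For a random sample, with probability one, every DMS sequence converges. The limit is a local mode from almost every starting point for the von Mises kernel, and for truncated power kernels when the windows contain enough data. The proofs use no EM convergence theory, Łojasiewicz inequality, or stable manifold theorem.

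## 1. Introduction

Mean shift (Fukunaga and Hostetler, 1975) searches for the modes of a kernel density estimator (KDE) by repeated weighted averaging. Its directional version handles data on the sphere $\Omega_q=\{x\in\mathbb R^{q+1}:\|x\|=1\}$ by rescaling each average to unit length.

The density estimate is known to increase along DMS sequences (Kafai et al., 2010; Zhang and Chen, 2020). Convergence of the sequences themselves is harder. In Euclidean space it has been proved when the critical points are finite in number (Li et al., 2007), and for kernels to which the Łojasiewicz inequality applies (Yamasaki and Tanaka, 2023). These results do not say that the limit is a mode. The usual way to exclude strict saddles is the center-stable manifold theorem (Lee et al., 2019; Muşat and Boumal, 2025); see Kileel and Pereira (2019) for a power method on the sphere.

Following Carreira-Perpiñán (2007), Zhang and Chen (2021), hereafter ZC, approach DMS through the EM algorithm. Their Theorem 1 says that a DMS step does not decrease a certain Q-function. From this they derive the ascending property (their Theorem 3) and, using Wu (1983), convergence to a local mode from almost every starting point (their Theorem 4).

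ZC's Theorems 1 and 4 cannot be proved at their stated strength, because both have counterexamples. We prove corrected versions by reversing the order of the argument. The ascending property is one line of convexity, and the EM property follows from it. For convergence we use the randomness of the sample, which ZC assume but do not use in that proof.

**Main results.**

1. We give counterexamples to ZC's Theorems 1 and 4. The latter fails for the von Mises kernel, and for another admissible kernel it fails with positive probability (Section 4.1).
2. Under exactly ZC's condition on the kernel $L$, every DMS sequence is a generalized EM sequence for their model with a kernel $L+\eta$ (Section 4.2).
3. For kernels that are analytic on their support, we prove convergence to a local mode from almost every starting point, with probability one. Truncated kernels need a condition on the windows. No assumption on the modes is needed (Section 4.3).
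4. Under ZC's kernel condition alone, with probability one, every DMS sequence converges to a critical point (Section 4.3).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $T_x=x^\perp$ for the tangent space at $x\in\Omega_q$, and $P_x=\mathrm{Id}-xx^T$ for the projection onto it. Critical points and local modes (local maximizers) refer to functions restricted to $\Omega_q$. A null set is a set of Lebesgue measure zero, and $s_+=\max(s,0)$.

## 2. Background

### 2.1 Kernel Density Estimation with Directional Data

Let $q\ge1$, let $X_1,\dots,X_n\in\Omega_q$, and fix a bandwidth $h>0$. The directional KDE with kernel $L$ and normalizing constant $c_{h,q,L}$ is

$$\hat f_h=\frac{c_{h,q,L}}{n}\,\Phi,\qquad \Phi(x)=\sum_{i=1}^n\phi(x^TX_i),\qquad \phi(s)=L\Big(\frac{1-s}{h^2}\Big).$$

The standard kernels are the von Mises kernel $e^{-r}$ and the truncated power kernels $(1-r)_+^p$.

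As in ZC, the data are an independent sample from a density $f$. For fixed $n$, our statements "with probability one" hold for all data outside a null subset of $\Omega_q^n$.

### 2.2 Mean Shift Algorithm with Directional Data

Put $w=\phi'$. The gradient of $\Phi$ in $\mathbb R^{q+1}$ and, where it exists, its Hessian are

$$G(x)=\sum_i w(x^TX_i)X_i,\qquad H(x)=\sum_i w'(x^TX_i)X_iX_i^T .$$

A *DMS sequence* starts at a point $\mu^{(0)}\in\Omega_q$ with $G(\mu^{(0)})\neq0$ and follows

$$\mu^{(t+1)}=F(\mu^{(t)}),\qquad F(x)=G(x)/\|G(x)\|.$$

Fixed points of $F$ are critical points of $\Phi$. Where $\Phi$ is $C^2$,

$$DF(x)v=P_{F(x)}H(x)v/\|G(x)\|,\qquad v\in T_x. \tag{1}$$

Thus, for convex $L$, the derivative $A_m=DF(m)$ at a fixed point $m$ is a symmetric positive semidefinite operator on $T_m$. The spherical Hessian of $\Phi$ at $m$ is

$$P_mH(m)|_{T_m}-m^TG(m)\,\mathrm{Id}=\|G(m)\|\,(A_m-\mathrm{Id}). \tag{2}$$

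So $m$ is a strict local mode if all eigenvalues of $A_m$ are below $1$, and is not a local mode if one exceeds $1$.

## 3. Directional Mean Shift as a Generalized EM Algorithm

For $\eta\ge0$, the kernels $L$ and $L+\eta$ have the same map $F$ and the same modes. We apply ZC's construction to $L+\eta$. Their own model is the case $\eta=0$.

For a parameter $\mu\in\Omega_q$, let

$$\nu_i(\mu)=\Big(\sqrt{1-(\mu^TX_i)^2}\,X_i,\ \mu^TX_i\Big)\in\Omega_{q+1}.$$

Mix, with equal weights, the densities on $\Omega_{q+1}$ proportional to $y\mapsto\phi(y^T\nu_i(\mu))+\eta$. By rotation invariance, their normalizing constant depends on neither $i$ nor $\mu$.

The single observation is the pole $(0,\dots,0,1)$, and the latent variable is its component label. The complete likelihood with label $i$ is then proportional to

$$a_i(\mu)=\phi(\mu^TX_i)+\eta,$$

and the observed likelihood is proportional to $\Phi(\mu)+n\eta$. The expected complete log-likelihood $Q_\eta$ therefore satisfies

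$$Q_\eta(y|x)-Q_\eta(x|x)=\frac{1}{\Phi(x)+n\eta}\sum_i a_i(x)\log\frac{a_i(y)}{a_i(x)}. \tag{3}$$

A step from $x$ to $y$ is a *generalized EM step* if (3) is nonnegative. It is an *exact EM step* if $y$ maximizes (3).

## 4. Convergence of Directional Mean Shift

### 4.1 Assumptions

ZC's two conditions are as follows.

- **(C1)** $\hat f_h$ has finitely many local modes, each isolated from the other critical points.
- **(C2)** $L:[0,\infty)\to[0,\infty)$ is convex, differentiable and non-increasing, and $0<L(0)<\infty$.

Their Theorem 1 asserts that under (C2) every DMS step is a generalized EM step for $Q_0$. Their Theorem 4 asserts that under (C1) and (C2) almost every starting point leads to a local mode.

**Proposition 1.** *Both assertions are false.*

*(a) For $L(r)=(1-r)_+^2$, a DMS step can decrease $Q_0$, and also $Q_\eta$ for small $\eta>0$.*

*(b) For the von Mises kernel, there are a bandwidth and three points of $\Omega_1$ for which (C1) holds, but a nonempty open set of starting points leads to a point that is not a local mode.*

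*(c) There is a kernel satisfying (C2) for which the situation in (b) occurs with positive probability, for $h=1$ and two uniform observations on any $\Omega_q$.*

The examples are in Appendix A. They correspond to two gaps in ZC's proofs. Step (iii) in the proof of their Theorem 1 replaces positive coefficients by a common lower bound, in a sum whose terms have both signs. The proof of their Theorem 4 assumes that only a sequence started at a minimum or saddle can converge to one.

By (b), some data sets must be excluded. By (c), excluding a null set of data is not enough, so the kernel must be restricted as well. We drop (C1) and use the following condition.

- **(C3)** $L$ is not constant, and is real analytic on $\{r\ge0:L'(r)<0\}$.

Both (C2) and (C3) hold for the von Mises kernel and for $(1-r)_+^p$ with $p>1$.

### 4.2 Ascending Property of Directional Mean Shift Algorithm

**Theorem 2.** *Assume (C2). If $G(x)\ne0$, then*

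$$\Phi(F(x))-\Phi(x)\ \ge\ G(x)^T(F(x)-x)\ =\ \tfrac12\|G(x)\|\,\|F(x)-x\|^2. \tag{4}$$

*Every DMS sequence is defined for all $t$ and has $\gamma:=\inf_t\|G(\mu^{(t)})\|>0$. The values $\hat f_h(\mu^{(t)})$ are non-decreasing and converge. The limit points of the sequence form a connected set of fixed points of $F$.*

This contains ZC's Theorem 3 in full. The argument is not new: DMS is the generalized power method of Journée et al. (2010, Section 3) applied to the convex function $\Phi$. We include the proof in Appendix B.1.

The EM property follows from (4).

**Theorem 3.** *Assume (C2).*

*(a) Every step of a DMS sequence is a generalized EM step for $Q_\eta$ whenever $\eta\ge 2n\,w(1)^2/\gamma$.*

*(b) If $L+\eta$ is positive and log-convex, every DMS step is a generalized EM step for $Q_\eta$. This applies to $(1-r)_+^p$, $p>1$, with $\eta=1/(p-1)$. It applies to the von Mises kernel with $\eta=0$, and then the step is exact.*

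In (a) the constant depends on the data and the starting point, while in (b) it depends only on the kernel. The idea is that the gain in (4) is quadratic in the step length, and so is the loss from the logarithm in (3), but the loss carries a factor $1/\eta$. ZC prove the von Mises case and mention log-convexity as a sufficient condition. The proof is in Appendix B.2.

### 4.3 Convergence of Directional Mean Shift Sequences

For non-constant $L$ satisfying (C2), we have $\{s\le1:w(s)>0\}=(\tau,1]$ for some $\tau\in[-\infty,1)$. We call $X_i$ *active* at $x$ if it lies in the window $\{z:x^Tz>\tau\}$. We call $x$ *covered* if at least $\min(n,q+1)$ observations are active at $x$.

**Theorem 4.** *Assume (C2) and (C3). With probability one, for almost every starting point, the iteration either converges to a strict local mode of $\hat f_h$ or meets an uncovered point (possibly at $t=0$). In particular, with probability one, it converges to a strict local mode:*

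*(a) from almost every starting point, if $L'<0$ everywhere, as for the von Mises kernel;*

*(b) from almost every starting point with $\hat f_h(\mu^{(0)})>q\,c_{h,q,L}/n$, if $L(r)=(1-r)_+^p$ with $p>1$;*

*(c) from almost every starting point for all sufficiently large $n$, if $h$ is fixed and $f>0$ almost everywhere.*

The proof, in Appendix B.3, has three steps. Sard's theorem shows that the fixed points are nondegenerate. The Hessian (2), evaluated on the difference of two DMS sequences, shows that a saddle or minimum locally attracts only a null set. One determinant shows that preimages of null sets are null.

The passage from local to global follows Lee et al. (2019) and Muşat and Boumal (2025), the latter with a generic step size where we have generic data. Evaluating an indefinite form on pairs of orbits is a classical device in hyperbolic dynamics; see Lewowicz (1980).

Without (C3), the limit need not be a mode, but it still exists.

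**Theorem 5.** *Assume (C2). With probability one, every DMS sequence converges to a critical point of $\hat f_h$.*

This is proved by a dimension count in Appendix B.4. It is not used in the proof of Theorem 4.

**Remark.** ZC also allow the non-differentiable kernel $(1-r)_+$. Take $\tau=1-h^2$ and $w(s)=h^{-2}\mathbf 1\{s>\tau\}$. Then $G$ is a subgradient, so (4) holds and $G$ stays nonzero as in Appendix B.1. Since $F$ takes finitely many values, every DMS sequence stops at a fixed point $m$, the normalized sum of its active observations. With probability one, no other observation lies on the boundary of the window of such a sum. Then $\Phi$ is affine near $m$, with gradient a positive multiple of $m$, so $m$ is a strict local mode. Compare Huang et al. (2018) for Euclidean data.

## 5. Discussions

The EM interpretation of DMS survives for every kernel satisfying (C2), after a constant is added. It is a consequence of the ascending property and plays no part in our convergence proofs.

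Three cases remain outside our results. For truncated kernels with $p>1$, a sequence that meets an uncovered point converges by Theorem 5, but we have not shown that its limit is almost always a mode. Theorem 4 says nothing about starting exactly at the observations, which form a null set. Finally, our bandwidth is fixed in advance and not selected from the sample.

## Appendix A. Counterexamples: Proof of Proposition 1

The mechanisms in (b) and (c) are familiar for gradient descent; see Muşat and Boumal (2025, Section 1.1 and Remark 6). Here we realize them with a KDE.

**(a)** Take $q=h=1$, so that $\phi(s)=s_+^2$, and let

$$x=(1,0),\qquad X_1=(\tfrac45,\tfrac35),\qquad X_2=(\tfrac7{25},-\tfrac{24}{25}).$$

Then $X_1^TX_2=-\frac{44}{125}$, and

$$\tfrac12G(x)^TX_2=-\tfrac45\cdot\tfrac{44}{125}+\tfrac7{25}=-\tfrac1{625}<0.$$

Hence $a_2(x)=\frac{49}{625}+\eta$ and $a_2(F(x))=\eta$. For $y=F(x)$, the difference (3) equals $-\infty$ at $\eta=0$ and tends to $-\infty$ as $\eta\downarrow0$. Since $L+\eta$ satisfies (C2), ZC's Theorem 1 also fails for strictly positive kernels.

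**(b)** By the intermediate value theorem, choose $a\in(0,1)$ with $ae^{1/a-1}=2$. Put

$$b=\sqrt{1-a^2},\qquad h^{-2}=\kappa=\frac{b}{a(1+a)},\qquad X_1=X_2=(0,1),\qquad X_3=(b,-a).$$

Then $\kappa b=1/a-1$, so $e^{\kappa b}=2/a$. At $x=(\cos\theta,\sin\theta)$ we have $\Phi=e^{-\kappa}g$, where

$$g(\theta)=2e^{\kappa\sin\theta}+e^{\kappa(b\cos\theta-a\sin\theta)}.$$

Differentiation gives

$$g'(0)=0,\qquad g''(0)=2\kappa\big(\kappa(1+a)-b/a\big)=0,\qquad g'''(0)=2\kappa^3b^2+6\kappa^2b>0.$$

So $\theta=0$ is not a local mode. Since $g$ is analytic and non-constant on the circle, it has finitely many critical points, and (C1) holds.

At $\theta=0$ we have $x^TG(x)=b\,w(b)>0$. Near that point, $F$ is therefore the map

$$\theta\mapsto\theta+\arctan\frac{e^{-\kappa}g'(\theta)}{x^TG(x)}=\theta+\beta\theta^2+O(\theta^3),\qquad\beta>0.$$

It sends every small $\theta<0$ into $(\theta,0)$. All sequences started at such $\theta$ increase to $0$.

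**(c)** Let $L(r)=3-r+\frac13(1-r)_+^3$ for $r\le2$, and $L(r)=e^{2-r}$ for $r\ge2$. This kernel satisfies (C2), and $w(s)=1+s_+^2$ on $[-1,1]$. The event $-1<X_1^TX_2<-\frac13$ has positive probability. On it, put

$$m=\frac{X_1+X_2}{\|X_1+X_2\|},\qquad v=\frac{X_1-X_2}{\|X_1-X_2\|},\qquad s=m^TX_1=m^TX_2 .$$

Then $s>0$ and $s^2<\frac13$. The point $m$ is fixed, and by (1)

$$v^TA_mv=\frac{w'(s)(1-s^2)}{s\,w(s)}=\frac{2(1-s^2)}{1+s^2}>1 .$$

So $m$ is not a local mode. However, $G=X_1+X_2$ on the nonempty open set $\{x:x^TX_1<0,\ x^TX_2<0\}$. This whole set is sent to $m$ in one step.

It remains to check (C1). Since $G(x)$ is a nonzero combination of $X_1$ and $X_2$, every critical point lies on the great circle through them. On each of four arcs of this circle, $\Phi-4$ agrees with a polynomial

$$\sum_{i=1}^2\big(x^TX_i+\tfrac13\epsilon_i(x^TX_i)^3\big),\qquad \epsilon_i\in\{0,1\}.$$

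Each such polynomial is odd and is positive at $m$, so it is non-constant on the circle. Hence there are finitely many critical points. ∎

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 2

By (C2), $\Phi$ is convex and $C^1$ on the closed unit ball. This gives the inequality in (4). The equality follows from $G=\|G\|F$ and the identity $1-x^Ty=\frac12\|y-x\|^2$ for unit vectors.

If $\mu^{(1)}=\mu^{(0)}$, the sequence is constant. Otherwise $\Phi(\mu^{(1)})>\Phi(\mu^{(0)})$. A zero of $G$ minimizes the convex function $\Phi$, so $G$ has no zero on the compact set $\{x\in\Omega_q:\Phi(x)\ge\Phi(\mu^{(1)})\}$. By (4), $F$ maps this set into itself. Thus the sequence is well defined, $\gamma>0$, and the bounded values $\Phi(\mu^{(t)})$ increase to a limit.

Now (4) gives $\|\mu^{(t+1)}-\mu^{(t)}\|\to0$, so every limit point is fixed, by continuity of $F$. Suppose the limit set split into two nonempty compact sets at distance $\delta>0$. Passing between them in ever shorter steps, the sequence would infinitely often be at distance at least $\delta/3$ from both. This would produce a further limit point, a contradiction. ∎

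### B.2 Proof of Theorem 3

Write $y=F(x)$ and $\Delta_i=a_i(y)-a_i(x)$.

**(a)** Let $x=\mu^{(t)}$. We have $|\Delta_i|\le w(1)\|y-x\|$, $a_i(y)\ge\eta>0$, and $\sum_i\Delta_i=\Phi(y)-\Phi(x)$. By $\log u\ge1-1/u$ and (4),

$$\sum_i a_i(x)\log\frac{a_i(y)}{a_i(x)}\ \ge\ \sum_i\Big(\Delta_i-\frac{\Delta_i^2}{a_i(y)}\Big)\ \ge\ \Big(\frac\gamma2-\frac{n\,w(1)^2}{\eta}\Big)\|y-x\|^2\ \ge\ 0 .$$

**(b)** The tangent inequality for the convex functions $\log a_i$ gives, for every $z\in\Omega_q$,

$$\sum_i a_i(x)\log\frac{a_i(z)}{a_i(x)}\ \ge\ \sum_i\nabla a_i(x)^T(z-x)=G(x)^T(z-x).$$

The right side is largest at $z=y$, where it is nonnegative. For the von Mises kernel with $\eta=0$, each $\log a_i$ is affine. Equality then holds for all $z$, so the step is exact.

For $L=(1-r)_+^p$, $\eta=1/(p-1)$ and $u=1-r\in(0,1]$, we have

$$(L+\eta)L''-(L')^2=pu^{p-2}(1-u^p)\ge0.$$

Since $\log(L+\eta)$ is $C^1$ and constant for $r\ge1$, it is convex. ∎

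### B.3 Proof of Theorem 4

We use three standard facts.

- **(F1)** A real analytic function on a connected analytic manifold either vanishes identically or has a null zero set (Mityagin, 2020).
- **(F2)** Let $g(x,a)$ be a vector field in $x$ with parameter $a$, smooth on an open set of pairs $(x,a)$. If its derivative in $a$ is onto at every point, then for almost every $a$ all zeros of $g(\cdot,a)$ are nondegenerate. This is the parametric form of Sard's theorem (Guillemin and Pollack, 1974, Chapter 2, §3).
- **(F3)** Under a submersion, a subset of the image is null if and only if its preimage is null. This is Fubini's theorem in local coordinates.

Throughout this subsection (C2) and (C3) hold. Then $w$ is analytic on $(\tau,1]$. It is not constant there: otherwise $w$ would be discontinuous at a finite $\tau$, or $L$ would take negative values. Hence $w'>0$ on $(\tau,1]$ outside a countable set.

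For a nonempty $I\subseteq\{1,\dots,n\}$, let $\Phi_I,G_I,H_I,F_I$ be formed from the observations $X_I=(X_i)_{i\in I}$ alone. Let

$$M_I=\{(x,X_I):x^TX_i>\tau\text{ for all }i\in I\}\subseteq\Omega_q^{1+|I|}.$$

This open set is connected, being a continuous image of the product of $SO(q+1)$ with $|I|$ copies of a window. For the von Mises kernel only $I=\{1,\dots,n\}$ is needed.

**Lemma 6.** *With probability one, $F$ has at most countably many fixed points, $\Phi$ is analytic near each fixed point $m$, and $1$ is not an eigenvalue of $A_m$.*

*Proof.* Consider the fixed points whose set of active indices is $I$. If $I=\{i\}$, the only candidate is $X_i$, where $DF_I=0$.

Let $|I|\ge2$, and consider the spherical gradient $P_xG_I(x)$ on $M_I$. Suppose its derivative in $X_I$ is not onto $T_x$. Then there is a unit vector $v\in T_x$ such that every $X_i$, $i\in I$, is a critical point of $z\mapsto w(x^Tz)\,v^Tz$ on $\Omega_q$. The ambient gradient of this function at $X_i$ is

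$$w'(x^TX_i)(v^TX_i)\,x+w(x^TX_i)\,v.$$

It is nonzero and parallel to $X_i$, so $X_i=x\cos\theta_i+v\sin\theta_i$. Moreover $\psi'(\theta_i)=0$, where $\psi(\theta)=w(\cos\theta)\sin\theta$.

The function $\psi'$ is analytic on the interval $\{|\theta|\le\pi:\cos\theta>\tau\}$, and $\psi'(0)=w(1)>0$. It therefore has at most countably many zeros there. So for distinct $i,j\in I$, the number $X_i^TX_j=\cos(\theta_i-\theta_j)$ lies in a fixed countable set. This event has probability zero.

Apply (F2) on the open subset of $M_I$ where the derivative is onto. With probability one, all critical points $m$ of $\Phi_I$ with $(m,X_I)\in M_I$ are nondegenerate, and hence isolated.

In both cases the candidates form a countable set determined by $X_I$. By Fubini's theorem, with probability one no candidate $m$ has $m^TX_j=\tau$ for some $j\notin I$. So $\Phi-\Phi_I$ is constant near every fixed point with active set $I$, and (2) completes the proof. ∎

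**Lemma 7.** *Let $\Phi$ be analytic near a fixed point $m$. Suppose $A=A_m$ has an eigenvalue above $1$ and none equal to $1$. Then there is a null set $W_m$ that every DMS sequence converging to $m$ must enter.*

*Proof.* Use the chart $x\mapsto P_mx$ near $m$, and put $V(d)=d^T(A-\mathrm{Id})d$. Since $A$ is symmetric and positive semidefinite, the form

$$V(Ad)-V(d)=d^T(A-\mathrm{Id})^2(A+\mathrm{Id})d$$

is positive definite. Since $F$ is $C^1$, we have $F(x)-F(y)=A(x-y)+o(\|x-y\|)$ as $x,y$ tend to the origin of the chart. Hence, on a small ball $U$ about the origin,

$$V(F(x)-F(y))\ge V(x-y).$$

Let $W_m$ be the Borel set of points whose sequences stay in $U$ and converge to $m$. For $x,y\in W_m$, the numbers $V(F^t(x)-F^t(y))$ are non-decreasing and tend to $0$. So $V(x-y)\le0$.

On the other hand, $V(e)>0$ for an eigenvector $e$ with eigenvalue above $1$. Each line parallel to $e$ therefore meets $W_m$ at most once, and $W_m$ is null by Fubini's theorem. ∎

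**Lemma 8.** *Let $n\ge q+1$. With probability one, for every null set $N$, the covered points $x$ with $G(x)=0$ or $F(x)\in N$ form a null set.*

*Proof.* Let $|I|\ge q+1$, and define the analytic function

$$J_I=\det\big(H_I(x)P_x+G_I(x)x^T\big)\qquad\text{on }M_I.$$

Where $J_I\ne0$, we have $G_I\neq0$, and $H_Iv$ is not a multiple of $G_I$ for any nonzero $v\in T_x$. By (1), $F_I$ is a local diffeomorphism there.

Choose $s\in(\max(\tau,0),1)$ with $w'(s)>0$, any $x$, and points $X_i$ that span $\mathbb R^{q+1}$ and all satisfy $x^TX_i=s$. Then $H_I$ is positive definite, and $G_I=\beta H_Ix$ with $\beta=w(s)/(s\,w'(s))$. At this configuration,

$$J_I=\det H_I\cdot\det(P_x+\beta xx^T)=\beta\det H_I\ne0.$$

By (F1) and Fubini's theorem, with probability one $J_I(\cdot,X_I)$ has a null zero set. At each covered point, $G=G_I$ for its active set $I$, and $|I|\ge q+1$. Now apply (F3) to each of the finitely many maps $F_I$. ∎

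**Proof of Theorem 4.** Suppose first that $n\ge q+1$, and fix data satisfying Lemmas 6 and 8. By Theorem 2, the limit set of a DMS sequence is a connected subset of the countable set of fixed points. So the sequence converges, to $m$ say.

Either all eigenvalues of $A_m$ are below $1$, and $m$ is a strict local mode, or Lemma 7 applies to $m$. Let $N_0$ be the union of the sets $W_m$ over fixed points of the second kind, and put

$$N_{k+1}=\{x\text{ covered}:G(x)=0\text{ or }F(x)\in N_k\}.$$

All these sets are null, by Lemmas 7 and 8. An iteration that starts outside their union and meets only covered points never enters $N_0$. Its limit is therefore of the first kind.

*Small samples.* If $n=1$, every covered point is sent to the strict mode $X_1$. Let $2\le n\le q$. The data are linearly independent with probability one, and $F$ maps into the unit sphere $S\cong\Omega_{n-1}$ of their span.

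Up to isometry, the iteration on $S$ depends only on the Gram matrix of the data. For independent $n$-tuples in either $\Omega_q$ or $\Omega_{n-1}$, taking the Gram matrix is a submersion onto the positive definite matrices with unit diagonal. By (F3), the case already proved applies on $S$ with probability one. The limits it gives are strict modes on $\Omega_q$ too, because $A_m$ vanishes on vectors orthogonal to the data.

It remains to treat the first step. Almost every covered $x$ lies outside $S$ and has $w'(x^TX_i)>0$ for all $i$. At such points $x\mapsto(w(x^TX_i))_i$ is a submersion into $\mathbb R^n$, so $F$ is a submersion into $S$. By (F3), almost every covered starting point is sent outside the exceptional null subset of $S$.

*The three cases.* In (a), every point is covered. In (b), $\Phi(\mu^{(t)})\ge\Phi(\mu^{(0)})>q$. Active observations contribute at most $1$ to $\Phi$ and the others contribute $0$, so every iterate is covered.

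For (c), choose finitely many open caps such that every window contains one of them. Each cap has positive probability. With probability one, each contains at least $q+1$ observations for all large $n$, and then every point is covered. ∎

### B.4 Proof of Theorem 5

Let $K$ be the limit set of a DMS sequence. By Theorem 2, it is a connected set of fixed points. Suppose it has more than one point. If $q=1$, then $K$ contains an open arc. The sequence enters this arc and becomes constant, a contradiction.

Let $q\ge2$. With probability one, any three or fewer observations are linearly independent and no two are orthogonal. We assume this from now on.

*Step 1. If $E$ is the boundary of a given cap, then with probability one no fixed point on $E$ has three or more active observations.*

At such a point $x$, write $X_i=x\cos\theta_i+u_i\sin\theta_i$, with $\theta_i\in[0,\pi]$ and unit vectors $u_i\in T_x$. Since $x$ is fixed,

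$$\sum_i\rho_iu_i=0, \tag{5}$$

where $\rho_i=w(\cos\theta_i)\sin\theta_i$. Three active observations are linearly independent, so two terms of (5), say the first two, are linearly independent.

Regard $\rho\in\mathbb R^n$ as a free parameter. The tuple $(x,u_1,\dots,u_n)$ ranges over a manifold of dimension $(n+1)(q-1)$. The derivative of the left side of (5) in $(u_1,u_2)$ is onto $T_x$, because its range is the sum of two distinct hyperplanes. By the implicit function theorem, the solutions $(x,u_1,\dots,u_n)$ are locally smooth functions of $\rho$ and of $(n+1)(q-1)-q=nq-n-1$ further coordinates. Countably many such neighborhoods suffice.

Following Minty's (1962) parametrization of a monotone graph, put $\sigma_i=\theta_i-w(\cos\theta_i)$. Both $\theta_i$ and $-w(\cos\theta_i)$ are non-decreasing in $\theta_i$, so both are $1$-Lipschitz functions of their sum $\sigma_i$. Thus $\theta_i$ and $\rho_i$ are Lipschitz in $\sigma_i$.

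The data sets in question therefore lie in countably many Lipschitz images of subsets of $\mathbb R^{nq-1}$. These are null in $\Omega_q^n$, which has dimension $nq$.

*Step 2. The sequence converges.*

Apply Step 1 to a countable base of caps. Suppose some $z\in K$ has at least three active observations. Then so does every point in the closure of a small basic cap around $z$ that does not contain $K$. The connected set $K$ meets the boundary of this cap, contradicting Step 1.

Every point of $K$ is thus a combination of at most two observations. So $n\ge2$, and $K$ lies in the union of the finitely many great circles through pairs of observations. This union is a finite graph, so $K$ contains an open arc $\Gamma$ of one such circle $C$.

No $X_j$ is orthogonal to $C$. We can therefore choose $z\in\Gamma$ that lies on no other of these circles and has $z^TX_j\ne\tau$ for all $j$. The observations active at $z$ lie on $C$, and the active set is constant near $z$. So $F$ maps a neighborhood of $z$ into $C$. Since $F$ is continuous and $F(z)=z$, it maps a smaller neighborhood into $\Gamma$.

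The sequence enters this neighborhood, lands on a fixed point in $\Gamma$, and becomes constant. This contradicts the assumption that $K$ has more than one point. ∎
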